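\documentclass[reprint, amsmath, amssymb, aps, prl]{revtex4-2}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Lmin}{\mathcal{L}}
\newcommand{\Smax}{\mathcal{S}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Exponential multistability at the onset of recall for designed orthogonal memory patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    A lower bound is proved for the number of stable states that the cubic amplitude equations of an associative memory can have.
    For all large $M$, a set of $M$ exactly orthonormal three-valued patterns is constructed whose bulk amplitude equations have the memories as their only ground states, and more than $2.48^M$ further linearly stable equilibria.
    No set of patterns gives more than $3^M$.
    For odd nonlinearities with a supercritical onset, and a class of kernels on the ring that includes arbitrarily short-ranged ones, all these equilibria persist as stable states of the full non-local equation close enough to onset.
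    The proof reproduces in a memory the non-degenerate minima of any quartic polynomial in $M-3$ variables, and constructs quartic polynomials in $n$ variables with at least $(2.481\ldots)^{n-o(n)}$ such minima.
\end{abstract}

\maketitle

Close to a pattern-forming instability, the competition between the unstable modes of an extended system is decided by its amplitude equations~\cite{cross1993pattern, hoyle2006pattern}.
For spatially periodic modes, symmetry removes most of the cubic terms in these equations, and so restricts the possible outcomes.

In associative memory networks~\cite{hopfield1984neurons} the competing modes are instead patterns stored in the connectivity.
Houben~\cite{houben2025amplitude} derived amplitude equations for arbitrary, nearly orthogonal, patterns in a spatially distributed network.
That work notes that the equations form a gradient system, and argues that near onset they generally leave single memories as the only stable bulk states.
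For a fixed number of independent binary patterns this agrees with the classical analysis of Amit, Gutfreund and Sompolinsky~\cite{amit1985spin}.
For many random patterns, lowering the gain is known to remove spurious states~\cite{waugh1990fixed}, and the deepest states have been located rigorously at small load~\cite{bovier1997retrieval}.
Two exceptions, each with $2^M$ stable states for $M$ patterns, are also known.
Independent patterns with a kurtosis above the Gaussian value favour mixtures of all memories~\cite{amit1985spin, delfosse1995adaptive}, and the rows of a Hadamard matrix stabilise every sign configuration (see~\cite{bruck1990number} for related examples).

In this letter it is asked how much selection the amplitude equations guarantee when the patterns are exactly orthogonal and every memory is recalled perfectly.
These conditions turn out to impose almost no restriction: the non-degenerate minima of any quartic polynomial in $M-3$ variables can be reproduced as spurious states (Theorem~1).
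Quartic polynomials with many minima are then constructed (Theorem~2).
This gives more than $2.48^M$ stable states for large $M$, against an upper bound of $3^M$.
For the networks specified below, these states are also stable in the full system (Theorem~3).

The second step concerns an old question about real polynomials~\cite{durfee1993counting}.
A quartic in $n$ variables has at most $3^n$ non-degenerate critical points, by B\'ezout's theorem.
All of them can be real, and the same holds for the corresponding count on the sphere~\cite{kozhasov2018fully}, but this does not tell how many can be minima.
A sum of double wells has $2^n$ minima.
In two variables five minima are possible~\cite{mathoverflow2023}, and sums of such blocks give the growth rate $\sqrt5=2.236\ldots$, the best earlier rate known to the author.
Theorem~2 raises it to $2.481\ldots$.

The system is that of Ref.~\cite{houben2025amplitude} on the ring $\Omega=\mathbb{R}/\mathbb{Z}$,
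\begin{equation}\label{eq:du}
    \frac{\partial u(r,t)}{\partial t} = f(u) + \gamma \int_{\Omega} J(r,r')\, g[u(r',t)]\, dr',
\end{equation}
with the connectivity
\begin{equation*}
    J(r,r') = \Phi(r-r') \sum_{k=1}^{M} \frac{\mu_k(r)\mu_k(r')}{M}.
\end{equation*}
The functions $f$ and $g$ are smooth and odd, with $f'(0)=-1$ and $g'(0)=1$.
The onset is assumed supercritical,
\begin{equation*}
    \kappa = -\tfrac16\left[f'''(0)+g'''(0)\right] > 0,
\end{equation*}
as it is for $f(u)=-u$ and $g(u)=\tanh u$.

To specify the kernel, fix an integer $K\geq1$ and let $\chi$ be the uniform probability density on an interval of length $1/K$ centred at zero.
It will be assumed that
\begin{equation}\label{eq:kernel}
    \Phi = \chi * \chi * \Psi
\end{equation}
for some even probability measure $\Psi$.
This class contains all-to-all coupling ($K=1$) and triangular kernels of arbitrarily short range, and as $K\to\infty$ it approximates every even probability density in $L^1$.
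The patterns $\bmu=(\mu_1,\ldots,\mu_M)$ are called \emph{admissible} if they are bounded, $1/K$-periodic, of zero mean, and orthonormal in $L^2(\Omega)$.
The coupling strength is $\gamma=\lambda M$, with $\lambda=1+\varepsilon^2$.

\emph{Amplitude equations.\textemdash}%
Write $\mathcal{J}w=\sum_k\mu_k\,\Phi*(\mu_k w)$ for the symmetric operator with kernel $MJ$.
Convolution with $\chi$ or with $\Phi$ replaces a $1/K$-periodic function by its mean, so that $\mathcal{J}\mu_k=\mu_k$ for admissible patterns.
Since convolution with $\Psi$ is a contraction,
\begin{equation}\label{eq:window}
    \langle w,\mathcal{J}w\rangle \leq \int_\Omega \sum_{k=1}^{M} \left[\chi*(\mu_k w)\right]^2 dr .
\end{equation}
By Bessel's inequality on each window of length $1/K$, the right-hand side is at most $\lVert w\rVert^2$.
Hence the base-state $u=0$ loses stability exactly at $\varepsilon=0$, to all memories at once.

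Substituting $u=\varepsilon\,\A(\tilde t)\cdot\bmu+O(\varepsilon^3)$, with $\tilde t=\varepsilon^2t$, and projecting on the patterns gives the bulk amplitude equations of Ref.~\cite{houben2025amplitude} in the form
\begin{equation}\label{eq:ampleq}
    \frac{d\A}{d\tilde t}=-\nabla V, \qquad V(\A)=-\frac12|\A|^2+\frac{\kappa}{4}N(\A),
\end{equation}
where $N(\A)=\int_\Omega(\A\cdot\bmu)^4\,dr$.
This formal step only serves to define $V$; the return to Eq.~(\ref{eq:du}) is proved in Theorem~3.

Throughout, a \emph{minimum} means a critical point with positive definite Hessian.
The minima of $V$ are thus the linearly stable equilibria of Eq.~(\ref{eq:ampleq}).
On the ray through a unit vector $\mathbf{n}$, the potential has a single non-zero critical point, a radial minimum of depth $-1/[4\kappa N(\mathbf{n})]$.
The minima of $V$ therefore correspond one-to-one to the minima of $N$ on the unit sphere, in the same order of depth.

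\emph{Theorem 1.}
Let $M\geq3$, and let $P$ be a quartic form on the $(M-2)$-dimensional space
\begin{equation*}
    W=\Big\{\A\in\mathbb{R}^M:\ \sum_j A_j=\sum_j jA_j=0\Big\}.
\end{equation*}
Suppose that $P$ has $\mathcal{N}$ minima on the unit sphere of $W$ (for $M=3$ both points of this sphere count).
Then for every $K$ there are admissible patterns, with values in $\{0,\pm\sqrt3\}$, for which:

(i) the $2M$ single-memory states $\pm(3\kappa)^{-1/2}\mathbf{e}_k$ are minima of $V$, and are its only global minimisers;

(ii) $V$ has at least $\mathcal{N}$ further minima, whose directions can be taken arbitrarily close to the minima of $P$.

Both this theorem and the next use the following standard fact about perturbing a flat valley.

\emph{Lemma.}
Let $H_0\geq0$ and $H_1$ be smooth functions on a manifold.
Suppose that $H_0$ vanishes on a submanifold $X$ through a point $z$, and that its Hessian at $z$ is positive definite transversally to $X$.
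If $z$ is a minimum of $H_1|_X$, then for all small $\delta>0$ the function $H_0+\delta H_1$ has a minimum, which tends to $z$ as $\delta\to0$.

\emph{Proof.}
Take coordinates $(s,t)$ with $X=\{t=0\}$.
By the implicit function theorem, $\partial_t(H_0+\delta H_1)=0$ has a smooth solution $t(s,\delta)$ with $t(s,0)=0$.
Along it the function equals $\delta[H_1(s,0)+\delta R(s,\delta)]$, with $R$ smooth.
For small $\delta$ the bracket has a minimum near $z$.
There, the Hessian in $t$ and its Schur complement are both positive definite. \done

\emph{Proof of Theorem 1.}
A form $Q$ with the required minima is built first, and is then realised by patterns.
Adding a multiple of $|\A|^4$, it can be assumed that $P>0$ on the unit sphere of $W$.
Call a quadratic form \emph{square-free} if it contains no term $A_k^2$.
Such a form vanishes at every $\pm\mathbf{e}_k$.

With $S_0=\sum_jA_j$ and $S_1=\sum_j jA_j$, the forms $A_k(S_1-kS_0)$ are square-free.
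Put
\begin{equation*}
    Q_0(\A)=\sum_{k=1}^{M}A_k^2\,(S_1-kS_0)^2 .
\end{equation*}
If $\A\notin W$, then $S_1-kS_0$ vanishes for at most one $k$.
The zeros of $Q_0$ on the unit sphere are therefore the points $\pm\mathbf{e}_k$ and the unit sphere of $W$.
At $\mathbf{e}_k$ the factor $S_1-jS_0$ equals $k-j$.
So near $\pm\mathbf{e}_k$ the form $Q_0$ is at least a positive multiple of $\sum_{j\neq k}A_j^2$.
Along the sphere of $W$, the functions $S_0$ and $S_1$ are transverse coordinates.
The Hessian of $Q_0$ in them is positive definite, because a unit vector in $W$ has at least two non-zero entries.

Next, extend $P$ to any quartic form on $\mathbb{R}^M$, and write each of its monomials as a product of two quadratic monomials.
Replace every such factor of the type $A_k^2$ by $A_k^2-A_kS_0$, which is square-free and has the same values on $W$.
The result $Q_1$ equals $P$ on $W$, and is $O(\sum_{j\neq k}A_j^2)$ near $\pm\mathbf{e}_k$.

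Consider $Q=Q_0+\delta Q_1$ on the unit sphere, with $\delta>0$ small.
The points $\pm\mathbf{e}_k$ are minima, with $Q=0$ there and $Q>0$ in fixed punctured neighbourhoods.
Near $W$ one has $Q\geq\delta Q_1>0$.
On the rest of the sphere $Q_0$ is bounded away from zero, so $Q>0$ there too.
By the Lemma, every minimum of $P$ gives a nearby minimum of $Q$.

It remains to find the patterns.
Being a sum of products of two square-free forms, $Q=\sum_\alpha Q_\alpha\A^\alpha$ contains only multi-indices with $|\alpha|=4$ and all $\alpha_k\leq2$.
Let $\nu_0$ be the distribution of a vector $\xi$ with independent entries equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$.
Its moments up to order four are those of a standard Gaussian vector.
The Hermite polynomials $h_0=1$, $h_1(s)=s$, $h_2(s)=s^2-1$ satisfy
\begin{equation}\label{eq:hermite}
    \mathbb{E}_{\nu_0}\big[\xi_k^{\,j}h_i(\xi_k)\big]=
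    \begin{cases} 0, & j<i,\\ i!, & j=i.\end{cases}
\end{equation}
Define
\begin{equation*}
    \nu(\xi)=\nu_0(\xi)\Big[1+\theta\sum_\alpha Q_\alpha\prod_{k=1}^{M}h_{\alpha_k}(\xi_k)\Big],
\end{equation*}
with $\theta>0$ so small that the bracket is positive.
By Eq.~(\ref{eq:hermite}), the term $\alpha$ changes the moment of $\xi^\beta$ only if $\beta_k\geq\alpha_k$ for all $k$.
For $|\beta|\leq4$ this forces $\beta=\alpha$, and the change is then $\theta Q_\alpha\prod_k\alpha_k!$.
Hence $\nu$ is a probability distribution with zero mean and unit covariance matrix, and
\begin{equation*}
    \mathbb{E}_\nu(\A\cdot\xi)^4=3|\A|^4+24\,\theta\,Q(\A).
\end{equation*}
Divide one period into intervals of relative lengths $\nu(\xi)$, and set $\bmu=\xi$ on the interval labelled $\xi$.
These patterns are admissible, and $N=3+24\theta Q$ on the unit sphere.
This gives (i) and (ii). \done

Since $\theta$ is arbitrarily small, the joint distribution of the pattern values can be arbitrarily close to an independent one.
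Alternatively, as only moments up to order four enter, Carath\'eodory's theorem reduces the number of intervals per period to at most $\binom{M+4}{4}$.
The restriction $M\geq3$ is needed.
For $M=2$ the function $N$ is a trigonometric polynomial of degree at most four on the circle, so two stable memories and their negatives exhaust its minima.

\emph{Counting stable states.\textemdash}%
Let $\Lmin(n)$ be the largest number of minima of a real polynomial of degree at most four in $n$ variables, with $\Lmin(0)=1$.
Let $\zeta=2.481\ldots$ be the largest root of
\begin{equation}\label{eq:zeta}
    \zeta^3-2\zeta^2-2\zeta+2=0 .
\end{equation}

\emph{Theorem 2.}
There is a constant $c>0$ such that $\Lmin(n)\geq c\,\zeta^n/n$ for all $n\geq1$.

The construction uses slack variables and thin slabs, both standard devices in real algebraic geometry~\cite{warren1968lower, benor1983lower}.
If $\ell$ is an affine function on $\mathbb{R}^d$, the quadric $x^2=\ell^2-\eta^2$ consists of two sheets over $\mathbb{R}^d$, folded together at the two faces of the slab $|\ell|<\eta$.
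Where $d$ such slabs cross, a generic linear potential presses against one face of each, and so creates a minimum.
Below, the slabs are coupled in such a way that pressing against one face also stabilises \emph{both} faces of the crossing slabs that follow it consecutively in a fixed order.

\emph{Proof.}
Write $n=d+m$ with $0\leq d\leq m$.
The variables are the $d$ free coefficients of a monic polynomial $p(s)$ of degree $d$, together with $x_1,\ldots,x_m$.
Put $x_{m+1}=1$ and $b_l=3^l-1$, and define the quadratic polynomials
\begin{equation}\label{eq:quadrics}
    q_j=p(j)^2-\sum_{i=j}^{m+1}\eta^{2b_{i-j}}x_i^2, \qquad 1\leq j\leq m .
\end{equation}
The quartic will be
\begin{equation}\label{eq:quartic}
    H=\sum_{j=1}^{m}q_j^2+\delta\,p(0),
\end{equation}
with first $\eta>0$ and then $\delta>0$ taken small.
By the Lemma, it suffices to find many minima of $p(0)$ on $X=\{q_1=\cdots=q_m=0\}$, at points where the gradients of the $q_j$ are independent.
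Implicit constants below may depend on $n$, but not on $\eta$.

Fix a set $I\subseteq\{1,\ldots,m\}$ of size $d$, and signs $\sigma_1,\ldots,\sigma_m$.
A \emph{run} is a maximal set of consecutive integers in $I$.
For $j\in I$, let $j^+\leq m+1$ be the first integer after $j$ that is not in $I$.
With $p_I(s)=\prod_{i\in I}(s-i)$ and $v_j=p(j)$, Lagrange interpolation gives
\begin{equation*}
    p(s)=p_I(s)+\sum_{j\in I}v_j\prod_{i\in I\setminus\{j\}}\frac{s-i}{j-i}.
\end{equation*}
So $v=(v_j)_{j\in I}$ are affine coordinates for $p$, and
\begin{equation}\label{eq:force}
    p(0)=p_I(0)+\sum_{j\in I}F_jv_j
\end{equation}
with constants $F_j\neq0$ that do not depend on $\eta$.

First, a point of $X$ is attached to $(I,\sigma)$.
For $j\in I$ set $x_j=0$ and $v_j=\eta^{b_{j^+-j}}w_j$.
After removing powers of $\eta$, the equations $q_j=0$ read
\begin{equation*}
    \begin{aligned}
    x_j^2&=p_I(j)^2+O(\eta), & j&\notin I,\\
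    w_j^2&=x_{j^+}^2+O(\eta), & j&\in I,
    \end{aligned}
\end{equation*}
with polynomial remainders.
At $\eta=0$ they are solved by $x_j=\sigma_j|p_I(j)|$ and $w_j=\sigma_j|x_{j^+}|$.
All these numbers are non-zero, so the Jacobian is triangular and invertible, and the solution continues to small $\eta>0$.
The resulting points of $X$ are distinct for distinct $(I,\sigma)$.
Indeed $I$ is the set of indices with $x_j=0$, and $\sigma_j$ is the sign of $x_j$ for $j\notin I$ and of $v_j$ for $j\in I$.

Second, $X$ is described near this point.
Put $y_j=x_j^2$ and $y_I=(y_i)_{i\in I}$, and differentiate the equations $q_j=0$ in the variables $(v,y)$.
The equations with $j\notin I$ are triangular in the corresponding $dy_j$, with unit diagonal and bounded coefficients.
They give
\begin{equation}\label{eq:inactive}
    dy_j=O(|dv|+|dy_I|), \qquad j\notin I .
\end{equation}
The equations with $j\in I$ are
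\begin{equation*}
    2v_j\,dv_j=\sum_{i=j}^{m}\eta^{2b_{i-j}}\,dy_i .
\end{equation*}
Here a term with $i\notin I$ has $i\geq j^+$, so its coefficient is $O(v_j^2)$.
As $v_j=O(\eta)$, it follows that
\begin{equation}\label{eq:dv}
    dv_j=\sum_{i\in I,\ i\geq j}C_{ji}\,dy_i+O(\eta)\,(|dv|+|dy_I|),
\end{equation}
where
\begin{equation}\label{eq:C}
    C_{ji}=\frac{\eta^{\,2b_{i-j}-b_{j^+-j}}}{2w_j}.
\end{equation}
For small $\eta$, Eqs.~(\ref{eq:inactive}) and~(\ref{eq:dv}) show that $dy_I=0$ forces $dv=0$ and $dy=0$.
The Jacobian of $(q_1,\ldots,q_m)$ with respect to $v$ and the non-zero $x_j$ is therefore invertible.
Hence the gradients of the $q_j$ are independent, and the $x_i$ with $i\in I$ are local coordinates on $X$.
Moreover $v$ is a smooth function of their squares $y_I$, so that on $X$
\begin{equation}\label{eq:expansion}
    p(0)=\mathrm{const}+\sum_{i\in I}\Lambda_i x_i^2+O(|y_I|^2),
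\end{equation}
with $\Lambda_i=\sum_{j\in I}F_j\,\partial v_j/\partial y_i$ by Eq.~(\ref{eq:force}).

Third, the signs of the $\Lambda_i$ are determined.
Fix $i\in I$, and let $j_0$ be the first element of its run.
If $j$ lies in an earlier run, then $j^+<i$, and the exponent in Eq.~(\ref{eq:C}) is positive.
If $j_0\leq j\leq i$, then $j^+=i^+$, and the exponent equals
\begin{equation*}
    -1-3^{\,i-j}\big(3^{\,i^+-i}-2\big).
\end{equation*}
This is negative, and strictly smallest at $j=j_0$.
So, as $\eta\to0$, the coefficient $C_{j_0i}$ diverges and all other $C_{ji}$ are negligible in comparison.
Apply Eq.~(\ref{eq:dv}) with $dy_I$ the $i$-th unit vector.
It gives first $|dv|=O(|C_{j_0i}|)$, and then
\begin{equation*}
    \Lambda_i=C_{j_0i}\,[F_{j_0}+o(1)].
\end{equation*}
Thus $\Lambda_i$ has the sign of $\sigma_{j_0}F_{j_0}$.
By Eq.~(\ref{eq:expansion}), the point attached to $(I,\sigma)$ is a minimum whenever $\sigma_{j_0}F_{j_0}>0$ at the first element of every run.
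All other signs are free.

There are finitely many pairs $(I,\sigma)$, so one choice of $\eta$ and $\delta$ serves for all.
If $r(I)$ is the number of runs in $I$, the quartic in Eq.~(\ref{eq:quartic}) then has at least
\begin{equation*}
    T_{d,m}=\sum_{I\subseteq\{1,\ldots,m\},\ |I|=d}2^{\,m-r(I)}
\end{equation*}
minima.

Finally, let $T_n$ be the sum of the $T_{d,m}$ with $d+m=n$.
In the generating function $\sum_nT_nz^n$, an index outside $I$ has weight $2z$, and a run of length $l$ has weight $2^{l-1}z^{2l}$.
A possibly empty run therefore has total weight $R=(1-z^2)/(1-2z^2)$.
Such runs alternate with single indices outside $I$, so
\begin{equation*}
    \sum_{n\geq0}T_nz^n=\frac{R}{1-2zR}=\frac{1-z^2}{1-2z-2z^2+2z^3}.
\end{equation*}
The roots of Eq.~(\ref{eq:zeta}) lie in $(-2,-1)$, $(0,1)$ and $(2.481,2.482)$, and the numerator does not vanish at $z=1/\zeta$.
Hence $T_n/\zeta^n$ has a positive limit.
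Since $T_n$ has at most $n$ terms for $n\geq1$, one of them is at least $c\,\zeta^n/n$. \done

The two theorems can now be combined.
Let $\Smax(M)$ be the largest number of linearly stable equilibria of Eq.~(\ref{eq:ampleq}), over all sets of $M$ admissible patterns.

\emph{Corollary.}
For $M\geq3$,
\begin{equation}\label{eq:bounds}
    2M+2\Lmin(M-3)\leq\Smax(M)\leq\Lmin(M)\leq3^M .
\end{equation}
The lower bound is achieved with three-valued patterns satisfying (i) of Theorem~1.
The limits of $\Smax(M)^{1/M}$ and $\Lmin(n)^{1/n}$ exist, are equal, and lie in $[\zeta,3]$.

\emph{Proof.}
The upper bounds hold because $V$ is a quartic polynomial, and by B\'ezout's theorem.
For the lower bound, let $H$ have $\Lmin(n)$ minima, with $n=M-3$.
In orthonormal coordinates $(x_0,\mathbf{x})$ on $W$, define the quartic form $P=x_0^4H(\mathbf{x}/(\tau x_0))$.
At the unit vectors $\pm(1,\tau\mathbf{s})/\sqrt{1+\tau^2|\mathbf{s}|^2}$ it takes the value
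\begin{equation*}
    H(\mathbf{s})\big/\big(1+\tau^2|\mathbf{s}|^2\big)^2 .
\end{equation*}
As $\tau\to0$ this converges to $H$ in $C^2$ on bounded sets.
So $P$ has at least $2\Lmin(n)$ minima on the sphere for small $\tau$, and Theorem~1 applies.
Adding polynomials in disjoint sets of variables gives $\Lmin(n+n')\geq\Lmin(n)\Lmin(n')$, so $\Lmin(n)^{1/n}$ converges by Fekete's lemma.
The rest follows from Eq.~(\ref{eq:bounds}) and Theorem~2. \done

In particular there are more than $2.48^M$ spurious states once $M$ is large.
Minima survive small changes of $V$, so this number is retained on an open set of admissible patterns.

\emph{Pattern dynamics.\textemdash}%
Equation~(\ref{eq:ampleq}) is truncated at third order and only describes uniform amplitudes.
The next theorem shows that neither the higher orders nor spatially modulated perturbations remove any of its stable states.

\emph{Theorem 3.}
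Let the patterns be admissible, let $\Phi$ have the form~(\ref{eq:kernel}), and let $\A^*$ be a minimum of $V$.
For all sufficiently small $\varepsilon>0$, Eq.~(\ref{eq:du}) has a stationary solution
\begin{equation*}
    u^*=\varepsilon\,\A^*\cdot\bmu+O(\varepsilon^3)
\end{equation*}
that is exponentially stable in $L^\infty(\Omega)$.
If the patterns take values in $\{0,\pm\sqrt3\}$ and $\A^*$ is a multiple of $\mathbf{e}_k$, then $u^*$ is exactly a multiple of $\mu_k$.

\emph{Proof.}
Near zero the function $-f$ is invertible, and $G=g\circ(-f)^{-1}$ is odd with $G(s)=s-\kappa s^3+O(s^5)$.
For small $\mathbf{a}\in\mathbb{R}^M$ define
\begin{equation*}
    U(\mathbf{a})=\frac{|\mathbf{a}|^2}{2\lambda}-\int_\Omega\int_0^{\mathbf{a}\cdot\bmu(r)}G(s)\,ds\,dr .
\end{equation*}
The function $u=(-f)^{-1}(\mathbf{a}\cdot\bmu)$ is $1/K$-periodic, so for it the right-hand side of Eq.~(\ref{eq:du}) equals $-\lambda\,\bmu\cdot\nabla U(\mathbf{a})$.
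Further, $\varepsilon^{-4}U(\varepsilon\A)=V(\A)+O(\varepsilon^2)$ in $C^2$ on bounded sets.
Hence $U$ has a locally unique critical point $\mathbf{a}^*=\varepsilon\A^*+O(\varepsilon^3)$, which is a minimum and gives a stationary solution $u^*$.

Put $\rho=-f'(u^*)$ and $\omega=g'(u^*)$.
Both are periodic and close to one, and $\omega/\rho=G'(\mathbf{a}^*\cdot\bmu)$.
Positivity of the Hessian of $U$ means that there is a $\vartheta<1$ with
\begin{equation*}
    \lambda\int_\Omega(\mathbf{n}\cdot\bmu)^2\,\frac{\omega}{\rho}\,dr\leq\vartheta
\end{equation*}
for every unit vector $\mathbf{n}$.
The integrand has the same mean over every window of length $1/K$.
So for any real $w\in L^2(\Omega)$, periodic or not, the Cauchy--Schwarz inequality gives at every point
\begin{equation*}
    \lambda\left[\chi*\big((\mathbf{n}\cdot\bmu)\,\omega w\big)\right]^2\leq\vartheta\,\chi*(\rho\,\omega w^2).
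\end{equation*}
Maximise over $\mathbf{n}$ at each point, integrate, and use Eq.~(\ref{eq:window}).
This shows that the linearisation $Lw=-\rho w+\lambda\mathcal{J}(\omega w)$ satisfies
\begin{equation*}
    \langle\omega w,Lw\rangle\leq-(1-\vartheta)\int_\Omega\rho\,\omega w^2\,dr .
\end{equation*}
As $L$ is symmetric for the inner product with weight $\omega$, its eigenvalues are real and negative.
The operator $\mathcal{J}$ is compact on $L^\infty(\Omega)$, because $\Phi$ is continuous.
By the Fredholm alternative, any point of the spectrum of $L$ with non-negative real part would be an eigenvalue.
The spectrum therefore lies in the open left half-plane, and the principle of linearised stability applies.

For three-valued patterns, any odd function of $a\mu_k$ is a multiple of $\mu_k$.
Hence $\nabla U$ is parallel to $\mathbf{e}_k$ along the $k$-th axis.
If $\A^*$ lies on this axis, the restriction of $U$ to the axis has a critical point near $\varepsilon\A^*$, which by local uniqueness is $\mathbf{a}^*$.
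Then $u^*$ is a multiple of $\mu_k$. \done

The front speed does not distinguish the memories either.
Take $\Phi=\chi*\chi*\chi$ with $K\geq4$.
Its Fourier transform vanishes to third order at the non-zero multiples of $2\pi K$, so convolution with $r^2\Phi(r)$ also sends a $1/K$-periodic function to a fixed multiple of its mean.
The diffusion matrix of Ref.~\cite{houben2025amplitude} is then a multiple $D$ of the identity.
For any non-zero equilibrium $\A^*$, the substitution $\A=\phi(\tilde r,\tilde t)\A^*$, with $\tilde r=\varepsilon r$, reduces the spatial amplitude equations to
\begin{equation*}
    \frac{\partial\phi}{\partial\tilde t}=\phi-\phi^3+\frac{D}{2}\frac{\partial^2\phi}{\partial\tilde r^2}.
\end{equation*}
At the level of these equations, posed on the line, every spurious state thus has fronts invading the base-state with the same minimal speed $\sqrt{2D}$ as the memories~\cite{saarloos2003front}.

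\emph{Conclusions.\textemdash}%
Orthogonal storage, a gradient structure and closeness to onset do not together imply the selection of single memories, even when the memories are exact stationary states and the only ground states of the amplitude equations.
Selection can fail from three patterns onwards, and the worst-case number of stable states grows at exactly the same exponential rate as for arbitrary quartic potentials.
A selection theorem for the equations of Ref.~\cite{houben2025amplitude} therefore needs a hypothesis on the fourth-order overlaps of the patterns.

The growth rate itself is not determined here: it lies between $2.481\ldots$ and $3$.
The patterns are designed, and the lower bound makes no claim about random or binary ones.
The construction also uses widely separated scales, and no estimate is given for how the range of $\varepsilon$ in Theorem~3, or the basins of the spurious states, shrink with $M$.

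\end{document}
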